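# Short Proofs for Weight Balancing in Long-Tailed Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight balancing is a two-stage method for training classifiers on long-tailed data. Hasegawa and Sato explained it with one theorem for each stage: the first stage keeps inter-class cosine similarities low, and the second makes the classifier weights nearly proportional to the class means. We give simpler proofs of both. The second-stage theorem, previously obtained through two lemmas and an auxiliary theorem, follows from the stationarity equation and one elementary bound on the softmax. The resulting estimate is explicit and holds for arbitrary class sizes. For the first-stage theorem, one linear functional replaces the spherical trigonometry. It also covers a range of parameters that the earlier proof misses.

## 1 Introduction

In long-tailed recognition, a few classes supply most of the training samples, but all classes count equally at test time. Alshammari et al. (2022) showed that ordinary regularization goes a long way in this setting. Their method, *weight balancing* (WB), first trains the whole network with cross entropy (CE) and weight decay (WD). It then freezes the features and retrains the linear classifier with regularization and class-balanced loss (CB) (Cui et al., 2019).

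Hasegawa & Sato (2024) analyzed both stages. Their Theorem 1 shows how the first stage counters the cone effect (Liang et al., 2022), in which unrelated inputs receive nearly parallel features. Their Theorem 2 shows that the second stage sets each weight vector close to a common multiple of its class mean. When tail classes have longer mean features, this acts as multiplicative logit adjustment (LA) (Kim & Kim, 2020), which is their reason for dropping the second stage.

**Contribution** We prove both theorems from the definitions.

- **First stage** (Theorem 1 in Sec. 4). We bound the cosine by projecting the two features onto the difference of their weight vectors. The proof uses Jensen's inequality and the Cauchy–Schwarz inequality, and no angles.
- **Second stage** (Theorem 2 in Sec. 5.1). We read the approximation error directly from the stationarity equation. The proof needs no comparison point, no expansion of the softmax, and no formula for the class sizes.
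- **Weight norms** (Theorem 3 in Sec. 5.2). A few more lines remove the assumption on the weight norms and give a bound for every strength of WD.

Two details of the original statements need care: the range of a constant $\delta$, and the meaning of the $O$-notation when two parameters grow together. We address each where it arises and give examples in Appendix A.3.

## 2 Related Work

Hasegawa & Sato (2024) gave the only earlier proofs of the two theorems that we know of. Their later study of multiplicative LA (Hasegawa & Sato, 2025) concerns optimal decision boundaries. We keep the opening of their first-stage proof, which passes from a small gradient to a large correct logit, and we derive it again in full.

Papyan et al. (2020) observed that trained classifiers approach a simplex equiangular tight frame (ETF), and Yang et al. (2022) fixed the classifier to such a frame. Lu & Steinerberger (2020) studied this geometry by applying Jensen's inequality to the softmax denominator. Pan & Cao (2023) developed that argument into bounds on average cosine similarities for balanced data and nearly optimal loss.

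It is well known that strong regularization moves a linear classifier toward the class means. See Hastie et al. (2004) and Carmichael & Marron (2017) for support vector machines; the latter also argue from optimality conditions. A recent preprint on few-shot evaluation (arXiv:2612.44156) treats a related small-scale limit for weighted softmax classifiers with intercepts, by bounding the weights and expanding the softmax.

Our proof of Theorem 3 subtracts two stationarity equations, a device familiar from the grouping effect of Zou & Hastie (2005). It also uses the known fact that a ridge penalty centers the softmax weights (Friedman et al., 2010), which we verify in one line.

## 3 Preliminaries

Appendix A.1 lists the main symbols. There are $C$ classes and $N$ training samples. Sample $i$ has label $y_i$ and feature $g_i\in\mathbb R^d$. Class $k$ has $N_k\ge1$ samples and mean feature $\mu_k$. Set

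$$
\mu=\frac1C\sum_k\mu_k,\qquad \rho=\frac{\max_kN_k}{\min_kN_k},\qquad \overline N=\frac{C}{\sum_k 1/N_k}.
$$

A classifier $W=(w_1,\dots,w_C)$ assigns the probabilities

$$
p_k(g)=\frac{\exp(w_k^\top g)}{\sum_l\exp(w_l^\top g)},
$$

and the CE loss of a sample is $\ell_{\rm CE}=-\log p_y(g)$. All norms are Euclidean.

**ETF Classifier** As in Hasegawa & Sato (2024), an ETF has $\|w_k\|=1$ and $w_k^\top w_l=-1/(C-1)$ for $k\ne l$. Consequently $\sum_kw_k=0$. We write $q=(C-1)/C$.

**Weight Balancing** The second-stage objective that they analyze is

$$
F_{\rm WB}(W)=-\frac1N\sum_i\frac{\overline N}{N_{y_i}}\log p_{y_i}(g_i)+\frac\lambda2\sum_k\|w_k\|^2,\qquad\lambda>0.
$$

Let $B$ be an upper bound on the feature norms, and put

$$
t=\frac{\overline N}{\lambda N},\qquad s=\frac1{\lambda\rho C}.
$$

The $O$-notation refers to $s\to0$ and is uniform in $k$. Its constants may depend on $B$, as in the original proof, and on the constants in the hypotheses.

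## 4 First Training Stage of WB

### 4.1 One direction separates the features of two classes

The following is the cosine bound in Theorem 1 of Hasegawa & Sato (2024), under the same hypotheses. All proofs are in Appendix A.2.

**Theorem 1.** *Let $W$ be an ETF and let $y_i\neq y_j$. Suppose that samples $i$ and $j$ both satisfy*

$$
\left\|\frac{\partial\ell_{\rm CE}}{\partial g}\right\|\le\epsilon<\frac1C\quad\text{and}\quad\|g\|\le L,\qquad\text{where }0<L\le2\sqrt2\log(C-1).
$$

*Put $\delta=\frac qL\log\frac{(C-1)(1-\epsilon)}{\epsilon}$. Then $q/\sqrt2<\delta\le1$, and*

$$
\cos(g_i,g_j)\le2\delta\sqrt{1-\delta^2}.
$$

The right-hand side equals $1-(\delta-\sqrt{1-\delta^2})^2$. The theorem therefore says that the two normalized features are at distance at least $\sqrt2\,|\delta-\sqrt{1-\delta^2}|$. We show that each lies at least half this far from the decision boundary between the two classes, on its own side. This replaces the spherical triangle inequality, the trigonometric expansion, and the monotonicity argument of the earlier proof.

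The original statement places $\delta$ in $(1/\sqrt2,1]$, and the original proof relies on this. The other hypotheses do not imply it (Example 1). If that range is read as an assumption, our proof ends before its last paragraph. The last paragraph shows that the cosine bound also holds without it.

## 5 Second Training Stage of WB

### 5.1 Stationarity alone yields implicit logit adjustment

**Theorem 2.** *Let $W^*$ be a stationary point of $F_{\rm WB}$, and let $\Delta=\max_{k,l}\|w_k^*-w_l^*\|$. Then, for every $k$,*

$$
\|w_k^*-t(\mu_k-\mu)\|\le tB\,(e^{B\Delta}-1).\tag{1}
$$

*If $\max_k\|w_k^*\|=O\big(\frac1{\lambda\rho C}\big)$, it follows that*

$$
\left\|w_k^*-\frac{\overline N}{\lambda N}(\mu_k-\mu)\right\|=O\!\left(\frac1{\lambda^2\rho^2C^2}\right)\tag{2}
$$

*in each of the following regimes:*

- *(a) one of $\rho$ and $C$ stays bounded, and the other is arbitrary;*
- *(b) both are arbitrary, and $\max_k\|\mu_k-\mu\|\ge m$ for a constant $m>0$.*

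For $\mu=0$, (2) is Theorem 2 of Hasegawa & Sato (2024). For general $\mu$, the triangle inequality gives $\|w_k^*-t\mu_k\|\le t\|\mu\|+O(s^2)$, which is the more general theorem in their appendix.

Their proof rests on the estimate $\overline N/N=O(1/(\rho C))$, which they verify for $\rho\to\infty$ and for $C\to\infty$ separately. Regime (a) contains both limits, and our proof gives (2) whenever that estimate holds. Regime (b) is an addition. Some such condition is necessary when both parameters grow: if the class means may also merge, the conclusion is false (Example 2).

The earlier proof sums a geometric series of class sizes, expands the gradient at the trial point $w_k=t\mu_k$, and then compares it with the gradient at $W^*$ through a second expansion. We evaluate the gradient only at $W^*$. There the error is exactly $t$ times an average of $(1-Cp_k(g))\,g$, and $Cp_k(g)$ is close to $1$ because the logits are close to one another.

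### 5.2 Must the weights be assumed small?

They need not be, because WD already bounds them.

**Theorem 3.** *For every $\lambda>0$, $F_{\rm WB}$ has exactly one stationary point $W^*$. For all $k$ and $l$,*

$$
\|w_k^*-w_l^*\|\le t\|\mu_k-\mu_l\|,\qquad\|w_k^*\|\le2Bt,\qquad\|w_k^*-t(\mu_k-\mu)\|\le8B^3t^2.
$$

In regime (a) we have $t=O(s)$, so the existence and norm assumptions of the original theorem hold automatically. Theorem 3 is not used in the proof of Theorem 2.

## 6 Conclusion

We reduced the first-stage theorem on WB to a margin in one direction, and the second-stage theorem to a rearrangement of the stationarity equation. The proofs also settle the omitted range of $\delta$ and allow arbitrary class sizes. Like the original results, ours concern $F_{\rm WB}$ without a MaxNorm constraint. Reading the second stage as LA still depends on the empirical finding that tail classes have longer mean features.

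## A Appendix

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $C$, $q$ | number of classes; $(C-1)/C$ |
| $N$, $\overline N$, $\rho$ | sample size; harmonic mean of the class sizes; imbalance factor |
| $\mu_k$, $\mu$ | mean feature of class $k$; average of the $\mu_k$ |
| $B$, $\Delta$ | bound on the feature norms; largest distance between weight vectors |
| $t$, $s$ | $\overline N/(\lambda N)$; $1/(\lambda\rho C)$ |

### A.2 Proof

#### A.2.1 Proof of Theorem 1

Since $L>0$, we have $C\ge3$. Since $(1-\epsilon)/\epsilon>C-1$, we have $\delta>2q\log(C-1)/L\ge q/\sqrt2$.

Write $g=g_i$, $y=y_i$, and $p_l=p_l(g)$. The gradient $\sum_lp_lw_l-w_y$ has inner product $-(1-p_y)/q$ with the unit vector $w_y$, so $1-p_y\le q\epsilon$. The vectors $w_l-w_y$ with $l\ne y$ have average $-w_y/q$. Jensen's inequality therefore gives

$$
(C-1)\,e^{-w_y^\top g/q}\le\sum_{l\ne y}e^{(w_l-w_y)^\top g}=\frac{1-p_y}{p_y}\le\frac{q\epsilon}{1-q\epsilon}\le\frac{\epsilon}{1-\epsilon}.\tag{3}
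$$

Hence $w_y^\top g\ge\delta L$. The unit vector $u=g_i/\|g_i\|$ thus satisfies $w_y^\top u\ge\delta$, and in particular $\delta\le1$.

Put $\sigma=\sqrt{1-\delta^2}$ and $n=\sqrt q\,(w_{y_i}-w_{y_j})$, so that $\|n\|^2=2$. It suffices to show

$$
n^\top u\ge|\delta-\sigma|.\tag{4}
$$

Indeed, exchanging $i$ and $j$ then gives $-n^\top v\ge|\delta-\sigma|$ for $v=g_j/\|g_j\|$. Adding the two inequalities yields $\sqrt2\,\|u-v\|\ge2|\delta-\sigma|$, and so

$$
u^\top v=1-\tfrac12\|u-v\|^2\le1-(\delta-\sigma)^2=2\delta\sigma.
$$

The components of $n$ and $u$ along $w_y$ are $1/\sqrt q\ge1$ and at least $\delta$, respectively. Their components orthogonal to $w_y$ therefore have norms at most $1$ and $\sigma$. Thus $n^\top u\ge\delta-\sigma$, which is (4) when $\delta\ge1/\sqrt2$.

*The remaining range $\delta<1/\sqrt2$.* Keep only the term $l=y_j$ of the sum in (3). Since $\epsilon<1/C$, we have $(1-q\epsilon)/(q\epsilon)>C+\frac1{C-1}$. Therefore

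$$
n^\top u\ \ge\ \frac{\sqrt q\,\log\left(C+\frac1{C-1}\right)}{2\sqrt2\log(C-1)}\ \ge\ \frac{\sqrt2}{C}\ >\ \sqrt2-2\delta\ \ge\ \sigma-\delta.
$$

The last two steps use $\delta>q/\sqrt2$ and $\delta+\sigma\le\sqrt2$. The second step is equivalent to

$$
\sqrt{C(C-1)}\,\log\left(C+\tfrac1{C-1}\right)\ge4\log(C-1).
$$

For $C\ge5$ this holds because $\sqrt{C(C-1)}>4$. For $C=3$ and $C=4$, the left side exceeds $3$ and $5$, while the right side is below $2.8$ and $4.4$. This proves (4) in all cases. ∎

#### A.2.2 Proof of Theorem 2

Let $\mathbb E$ be the average over the samples with weights $1/(CN_{y_i})$. These weights sum to $1$, and $\mathbb E[g]=\mu$. We have

$$
\frac{\partial F_{\rm WB}}{\partial w_k}=\frac{\overline N}{N}\big(\mathbb E[Cp_k(g)\,g]-\mu_k\big)+\lambda w_k .
$$

At $W^*$ this vanishes, which means that

$$
w_k^*-t(\mu_k-\mu)=t\,\mathbb E\big[(1-Cp_k(g))\,g\big].\tag{5}
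$$

The number $1/(Cp_k(g))$ is the average over $l$ of $e^{(w_l^*-w_k^*)^\top g}$, and each of these terms lies in $[e^{-B\Delta},e^{B\Delta}]$. Hence $Cp_k(g)$ lies in the same interval, and $|1-Cp_k(g)|\le e^{B\Delta}-1$. Taking norms in (5) proves (1).

If $\max_k\|w_k^*\|=O(s)$, then $\Delta=O(s)$, and the right side of (1) is $O(ts)$. For (2), it remains to see that $t=O(s)$.

(a) We have $\overline N\le N/C$ and $\overline N\le C\min_kN_k\le CN/\rho$. Thus $t\le\min(\rho,C^2)\,s$.

(b) By (1), $tm\le O(s)+O(ts)$. For small $s$ the last term is at most $tm/2$, so $t=O(s)$. ∎

#### A.2.3 Proof of Theorem 3

The objective is smooth and strongly convex, so it has exactly one stationary point. Put $v=w_k^*-w_l^*$. Subtract (5) for $l$ from (5) for $k$, and take the inner product with $v$:

$$
\|v\|^2=t\,v^\top(\mu_k-\mu_l)-tC\,\mathbb E\big[(p_k(g)-p_l(g))\,v^\top g\big].
$$

The average is nonnegative, because $p_k(g)-p_l(g)$ has the sign of $v^\top g$. Hence $\|v\|\le t\|\mu_k-\mu_l\|$, and $\Delta\le2Bt$.

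Summing (5) over $k$ gives $\sum_kw_k^*=0$. Thus $w_k^*$ is the average over $l$ of $w_k^*-w_l^*$, and $\|w_k^*\|\le\Delta\le2Bt$.

Finally, put $x=2B^2t$. If $x\le1$, then $e^x-1\le2x$, and (1) bounds the error by $4B^3t^2$. If $x>1$, the triangle inequality bounds it by $4Bt\le4Btx=8B^3t^2$. ∎

### A.3 Examples

These examples explain the wording of Theorems 1 and 2. The proofs above do not depend on them.

**Example 1 ($\delta$ can be below $1/\sqrt2$).** Take $C=3$, $\epsilon=1/4$, $L=2\sqrt2\log2$, and $g_i=Lw_{y_i}$ for every sample. The gradient is $-(1-p_y)w_y/q$, and $1-p_y<2e^{-3L/2}$. Its norm is therefore less than $3\cdot2^{-3\sqrt2}<1/4$. All hypotheses of Theorem 1 hold, but

$$
\delta=\frac{\log6}{\sqrt2\,\log8}<\frac1{\sqrt2}.
$$

**Example 2 (the rate (2) can fail outside (a) and (b)).** Let $d=1$, $\lambda=1$, and $N_k=2^{C-k+1}$, with $C\to\infty$. These class sizes have the exponential form assumed by Hasegawa & Sato (2024), with $\rho=2^{C-1}$. Since $\overline N>C$ and $N<4\rho$, we have $t>C^2s/4$.

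Choose $\mu_1=-\mu_2=s/t$ and $\mu_k=0$ for $k\ge3$. Place half the features of class $k$ at $\mu_k+1$ and half at $\mu_k-1$. Then $\mu=0$, $\mathbb E[g^2]\ge1$, and we may take $B=2$. The proof of Theorem 3 gives $|w_k^*|\le\Delta\le2s$, so the assumption on the weight norms holds.

Suppose that (2) held. Then $v=w_1^*-w_2^*$ would equal $2s+O(s^2)$, so $v\ge s$ for large $C$. The numbers $\log(Cp_1(g))$ and $\log(Cp_2(g))$ differ by $vg$, and both are at least $-B\Delta\ge-4s$. By the mean value theorem, $C(p_1(g)-p_2(g))\,g\ge e^{-4s}vg^2$. Subtracting (5) for $k=2$ from (5) for $k=1$ now gives

$$
2s-v=t\,\mathbb E\big[C(p_1(g)-p_2(g))\,g\big]\ge e^{-4s}ts>\tfrac14e^{-4s}C^2s^2.
$$

This contradicts $2s-v=O(s^2)$.
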